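# A short proof that packing 4-hop bounded edge-disjoint paths is APX-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem MEDP(4) asks for a largest set of edge-disjoint (s,t)-paths with at most four edges each. Bley and Neto proved that it is APX-complete and approximable within a factor of 2. We give simpler proofs of both statements. The algorithm removes the paths with at most two edges and then keeps the better of two ordinary maximum flows. The hardness construction is the union of three paths for each triple of a 3-dimensional matching instance, and a matching can be read off any feasible solution without modifying it. The only hardness result we assume for this is the one behind the original proof, on MAX-SAT with three occurrences per variable. A variant of the construction reproves the APX-hardness of the weighted node-disjoint problem WNDP(4).

**Keywords:** Length-bounded paths; disjoint paths; approximation algorithms; 3-dimensional matching

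## 1 Introduction

A connection in a communication network survives link failures if it has several disjoint routes, and it has small delay if these routes have few hops. The first requirement alone is a flow problem, and the second alone is a shortest path problem. Their combination becomes hard at four hops. This paper gives a short explanation of that fact.

Let $G=(V,E)$ be a simple undirected graph with distinct nodes $s$ and $t$. We call a path *$\ell$-bounded* if it has no more than $\ell$ edges. Following [5], we write MEDP($\ell$) for the problem of finding as many edge-disjoint $\ell$-bounded $(s,t)$-paths as possible, and MNDP($\ell$) for its counterpart with internally node-disjoint paths. The weighted problems WEDP($\ell$) and WNDP($\ell$) have a number $k$ and non-negative integer edge weights as further input. They ask for a lightest subgraph containing $k$ such paths.

Without a length bound, disjoint paths are governed by Menger's theorem. Lovász, Neumann-Lara and Plummer [11] studied how much of this duality survives under a length bound, and Baier et al. [3] studied the complexity of the corresponding cuts and flows. By the work of Itai, Perl and Shiloach [8] and of Bley [4], MEDP($\ell$) is polynomial for $\ell\le3$, MNDP($\ell$) is polynomial for $\ell\le4$, and both are APX-complete for $\ell\ge5$. Bley and Neto [5] treated the remaining cases. Their main result is that **MEDP(4) is APX-complete and has a 2-approximation algorithm**.

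We know of no later proof of this hardness result. Related problems were shown to be NP-hard by Alpert and Iglesias [1], for paths with exactly three edges, and by Wu [12], for node-disjoint monochromatic 4-bounded paths. The ratio 2 is no longer the best available: MEDP(4) is a special case of 4-set packing, so Cygan's considerably more involved local search [7] achieves $5/3+\varepsilon$. We use none of these three results.

Our contribution is a simpler proof of the theorem of Bley and Neto, given in Section 2. Table 1 shows what changes. In Section 3 we adapt the construction to reprove their result that WNDP(4) is APX-hard. We do not revisit their algorithms for WNDP(3) and WNDP(4).

**Table 1.** The two proofs for MEDP(4).

| | Bley and Neto [5] | This paper |
|---|---|---|
| Algorithm | minimum cost maximum flow, then an independent set in a conflict graph | a greedy step, then the better of two maximum flows |
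| Reason for the ratio 2 | three exchange arguments show that the conflict graph is a union of paths | three inner nodes cannot include two from each of two disjoint sets |
| Reduction | a cyclic gadget with 18 inner nodes per variable, and clause gadgets | three paths per literal occurrence |
| Decoding a solution | rerouting into a normal form, with cases for the signs of the literals | take the triples that carry two paths |

Several ingredients come from [5]. Our flow network is a restricted form of their hop-extended digraph, and Lemma 1 keeps the first of their exchange arguments. The two-edge tail $(z,z',t)$ in our reduction is their clause gadget. Putting a price on shortcut edges at $s$, as we do in Section 3, is also their idea. Taking the best of several flows, one for each class of paths, is a standard device, used for instance in [12].

## 2 Edge-Disjoint 4-Bounded Paths

We begin with the algorithm.

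> **TWOFLOW**
>
> 1. Greedily choose an inclusion-wise maximal set $\mathcal F_0$ of edge-disjoint 2-bounded $(s,t)$-paths. Delete their edges to obtain $G_0$. Let $A$ and $B$ be the sets of neighbors of $s$ and of $t$ in $G_0$.
> 2. Among the 4-bounded $(s,t)$-paths of $G_0$ that have exactly one node in $A$, find a largest edge-disjoint set $\mathcal F_A$.
> 3. Do the same with $B$ in place of $A$, obtaining $\mathcal F_B$.
> 4. Return $\mathcal F_0$ together with the larger of $\mathcal F_A$ and $\mathcal F_B$.

As $G_0$ has no 2-bounded $(s,t)$-path, the sets $A$, $B$ and $\{s,t\}$ are pairwise disjoint.

**Lemma 1.** *Steps 2 and 3 can each be carried out with one maximum flow computation.*

*Proof.* By symmetry it suffices to consider Step 2. Put $U=V\setminus(A\cup\{s,t\})$, so that $B\subseteq U$. The eligible paths are those of the form $(s,a,u,b,t)$ with $a\in A$, $u\in U$ and $b\in B$, where $u=b$ stands for the path $(s,a,b,t)$.

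Form a network with the layers $\{s\},A,U,B',\{t\}$, where $B'=\{b' : b\in B\}$ is a copy of $B$. Join a node to a node of the next layer by an arc of capacity 1 for each edge of $G_0$ between the nodes they represent. Add an arc $(b,b')$ of infinite capacity for every $b\in B$. The $(s,t)$-paths of this network correspond to the eligible paths, and $r$ edge-disjoint eligible paths give a flow of value $r$.

Now take an integral maximum flow. Each edge of $G_0$ gives rise to at most one arc, except that an edge $bc$ inside $B$ gives both $(b,c')$ and $(c,b')$. Whenever both of these carry flow, move the two units to $(b,b')$ and $(c,c')$. This preserves flow conservation and the flow value. Afterwards every edge of $G_0$ is used at most once, so the flow decomposes into edge-disjoint eligible paths. ∎

**Theorem 2.** *TWOFLOW approximates MEDP(4) within a factor of 2 in polynomial time.*

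*Proof.* The output is feasible, and Lemma 1 bounds the running time. In an optimal solution, at most $2|\mathcal F_0|$ paths use an edge deleted in Step 1. Every other path lies in $G_0$ and meets both of the disjoint sets $A$ and $B$. Having at most three inner nodes, it meets one of them exactly once. Hence

$$\mathrm{opt}\le 2|\mathcal F_0|+|\mathcal F_A|+|\mathcal F_B|\le 2\bigl(|\mathcal F_0|+\max\{|\mathcal F_A|,|\mathcal F_B|\}\bigr). \qquad ∎$$

For hardness we start, as [5] does, from satisfiability with three occurrences per variable. An instance of MAX-3-SAT(3) consists of clauses with one to three literals each, in which every variable occurs at most three times. Maximizing the number of satisfied clauses is APX-complete [2].

It is convenient to restate this problem in terms of triples. Let $X,Y,Z$ be disjoint sets and let $T\subseteq X\times Y\times Z$, with every element lying in some triple. A *matching* is a set of pairwise disjoint triples of $T$, and $\nu$ denotes the largest size of a matching. Finding a largest matching is APX-hard even with bounded occurrences, by a theorem of Kann [9] that could replace the next lemma. We include a direct argument, so that no gadget construction is left to a citation. It follows Karp's reduction from satisfiability to clique [10].

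**Lemma 3.** *From an instance of MAX-3-SAT(3) one can construct a set of triples $T$ such that $\nu$ is the maximum number of simultaneously satisfiable clauses and $|T|\le6\nu$. Every matching $M$ yields an assignment that satisfies at least $|M|$ clauses. Both transformations take polynomial time.*

*Proof.* Create a triple $(x,y,z)$ for each literal occurrence, where $z$ is its clause and $x,y$ are new elements. A variable has at most three occurrences, and hence at most two pairs of occurrences with opposite signs. Identify the two $X$-elements of the first such pair and the two $Y$-elements of the second, if these pairs exist.

Two triples now meet exactly when their occurrences lie in the same clause or contradict each other. So all literals of a matching $M$ can be made true, which satisfies at least $|M|$ clauses. Conversely, choosing one true occurrence from each clause satisfied by an assignment gives a matching. If there are $m$ clauses, then $|T|\le3m$. Also $\nu\ge m/2$, because every clause is satisfied by the all-true or the all-false assignment. ∎

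**Theorem 4.** *MEDP(4) is APX-hard and hence, by Theorem 2, APX-complete.*

*Proof.* Let $T$ be a set of triples. Take as nodes $s$, $t$, the members of $X\cup Y\cup Z\cup T$, and a copy $v'$ of each $v\in Z\cup T$. Let $G$ be the simple graph formed by the union of the paths

$$P_\tau=(s,x,\tau,y,t),\qquad Q_\tau=(s,\tau,z,z',t),\qquad R_\tau=(s,\tau,y,\tau',t)$$

over all $\tau=(x,y,z)\in T$; see Figure 1.

```
   +-- x --+       +-- τ' --+
   |       |       |        |
   s ----- τ ----- y ------ t
           |                |
           +-- z ----- z' --+
```

**Figure 1.** The edges contributed by $\tau=(x,y,z)$. Only $sx$, $yt$, $zz'$ and $z't$ can also be contributed by another triple.

Given a matching $M$, take $P_\tau$ and $Q_\tau$ for $\tau\in M$, and take $R_\tau$ for $\tau\notin M$. The paths $P_\tau$ and $Q_\tau$ have no common edge. Paths of different triples could only share an edge of the form $sx$, $yt$, $zz'$ or $z't$. No $R_\tau$ has such an edge, and the triples of $M$ are disjoint. We thus have $|T|+|M|$ edge-disjoint 4-bounded paths.

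For the converse, note the distances to $t$ in $G-s$. They are 1 for $Y$ and the primed nodes, 2 for $T$ and $Z$, and 3 for $X$. A 4-bounded $(s,t)$-path that starts with an edge $sx$ must continue along a shortest path, so it is some $P_\tau$. One that starts with an edge $s\tau$ cannot continue to $x$, and if it continues to $z$ it is $Q_\tau$. Therefore every 4-bounded $(s,t)$-path *belongs to* some triple $\tau=(x,y,z)$, in the sense that

$$\text{it is }P_\tau,\quad\text{or it is }Q_\tau,\quad\text{or it begins with }(s,\tau,y).$$

A path of the third kind shares $s\tau$ or $\tau y$ with every other path belonging to $\tau$.

Let $\mathcal S$ be any set of edge-disjoint 4-bounded $(s,t)$-paths, and put

$$M=\{\tau\in T : P_\tau\in\mathcal S\text{ and }Q_\tau\in\mathcal S\}.$$

Two paths of $\mathcal S$ belong to each triple of $M$, and at most one belongs to any other triple. Hence $|M|\ge|\mathcal S|-|T|$. Moreover $M$ is a matching, because $P_\tau$ and $Q_\tau$ together occupy the edges $sx$, $yt$ and $z't$.

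The two directions give

$$\mathrm{opt}=|T|+\nu. \tag{1}$$

Now let $T$ come from Lemma 3. If $|\mathcal S|\ge(1-\varepsilon)\,\mathrm{opt}$, then

$$|M|\ \ge\ \nu-\varepsilon(|T|+\nu)\ \ge\ (1-7\varepsilon)\,\nu. \tag{2}$$

By Lemma 3, this is an approximation preserving reduction from MAX-3-SAT(3), in fact an L-reduction with constants 7 and 1. ∎

Equation (1) also settles the decision problem.

**Corollary 5.** *Deciding whether a graph has $k$ edge-disjoint 4-bounded $(s,t)$-paths is NP-complete when $k$ is part of the input.*

In other words, even the feasibility of a WEDP(4) instance is NP-hard to decide. This is the statement from which [5] derives its hardness result for WEDP(4).

**Parallel edges and directed graphs.** As in [5], the results extend to these settings. The proofs above allow parallel edges as written. In a digraph, let $A$ consist of the out-neighbors of $s$ and $B$ of the in-neighbors of $t$. Each arc then gives at most one arc of the network in Lemma 1, and Step 3 is Step 2 for the reversed digraph with $s$ and $t$ exchanged. For hardness, orient $P_\tau$, $Q_\tau$ and $R_\tau$ from $s$ to $t$. These orientations agree on common edges and create no new paths.

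**An explicit threshold.** Chlebík and Chlebíková [6] proved that it is NP-hard to approximate a largest matching within a factor below $95/94$, even if every element lies in exactly two triples. In such an instance a triple meets at most three others, so $|T|\le4\nu$, and (2) holds with 5 in place of 7. It is therefore NP-hard to approximate MEDP(4) within any factor below $475/474$.

## 3 Node-Disjoint 4-Bounded Paths

In the node-disjoint setting a triple can carry only one path. We therefore force every triple to carry one, and let the weights record which elements of $Z$ are matched.

**Theorem 6.** *WNDP(4) is APX-hard, even on feasible instances with weights in $\{0,1\}$.*

*Proof.* Take $T$ from Lemma 3, and let $d(z)\ge1$ be the number of triples containing $z\in Z$. Replace $z$ by new nodes $z_i,z_i'$ for $1\le i\le d(z)$. Let $G$ be the union of the paths

$$P_\tau=(s,x,\tau,y,t),\qquad Q^i_\tau=(s,\tau,z_i,z_i',t)\quad(1\le i\le d(z))$$

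over all $\tau=(x,y,z)\in T$. Give weight 1 to all edges of the forms $s\tau$, $yt$ and $z_1't$, and weight 0 to the rest. Set $k=|T|$.

By the distance argument of Theorem 4, the only further 4-bounded $(s,t)$-paths are the paths $(s,\tau,y,t)$. So every 4-bounded $(s,t)$-path contains exactly one node of $T$. The paths $P_\tau$, and the paths $Q_\tau^i$ with $i\ge2$, have weight 1. All others have weight 2.

Given a matching $M$, take $P_\tau$ for each $\tau\in M$. For each $z$, route the triples outside $M$ that contain $z$ along paths $Q^i_\tau$ with distinct indices $i$, omitting $i=1$ if $M$ covers $z$. This gives $k$ node-disjoint paths of total weight $|T|+|Z|-|M|$.

Conversely, consider a feasible subgraph of weight $w$, and find $k$ node-disjoint 4-bounded paths in it. This takes polynomial time, since MNDP(4) is polynomial [8]. Every triple lies on exactly one of these paths, and at most $w-|T|$ of the paths have weight 2. Thus, for at least $|Z|-(w-|T|)$ elements $z$, all $d(z)$ paths through triples containing $z$ have weight 1. At most $d(z)-1$ of these paths pass through $z_2,\dots,z_{d(z)}$, so one of them is a path $P_\tau$. Select one such $\tau$ for each such $z$. The selected triples have distinct $Z$-elements, and their paths $P_\tau$ are node-disjoint. They therefore form a matching $M$ with $|M|\ge|T|+|Z|-w$.

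It follows that $\mathrm{opt}=|T|+|Z|-\nu\le2|T|\le12\nu$. If $w\le(1+\varepsilon)\,\mathrm{opt}$, then $|M|\ge\nu-\varepsilon\,\mathrm{opt}\ge(1-12\varepsilon)\nu$, and Lemma 3 completes the reduction. ∎

Orienting the defining paths from $s$ to $t$ gives the same result for digraphs.

## 4 Conclusion

We have reproved that MEDP(4) is APX-complete and approximable within a factor of 2, and that WNDP(4) is APX-hard. Both proofs for MEDP(4) turn on the same feature of four hops: an edge from a neighbor of $s$ to a neighbor of $t$ can be the second or the third edge of a path. Fixing one role for all such edges leaves a flow problem, which gives the algorithm. Leaving the role of each edge $\tau y$ open encodes the choice of a matching, which gives the hardness. These arguments do not determine the best ratio for MEDP(4), and they do not answer the question from [5] of whether WNDP(4) has a constant-factor approximation.
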